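\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the exact relaxation of controlled forward backward stochastic differential equations with quadratic generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study controlled Markovian forward-backward stochastic differential equations whose coefficients are Lipschitz in time and state and whose generator may grow quadratically in $Z$. When the backward component is confined to a compact set carrying a Lyapunov function, we show that the limits in law of Brownian approximate solutions are exactly the solutions of a submartingale problem. For decoupled systems whose backward equation is scalar, or Lipschitz, or has small data, this is the closure of the original control problem. It has an optimal control and the same value, without convexity or tightness of $Z$. In this class we find a necessary and sufficient condition on the principal part of the generator for the usual weak formulation, with an orthogonal martingale, to have that value for all data. Finally, every non affine nonlinearity in $Z$ of this class yields, once linear equations are adjoined, a problem with no optimal relaxed control in the usual sense.
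\end{abstract}

\section{Introduction}

This paper is about the limits of controlled forward-backward stochastic differential equations (FBSDEs)
\begin{equation}\label{FBSDE}
\left\{
\begin{array}{l}
dX_t=b(t,X_t,Y_t,Z_t,U_t)\,dt+\sigma(t,X_t,Y_t,Z_t,U_t)\,dW_t,\\
-dY_t=h(t,X_t,Y_t,Z_t,U_t)\,dt-Z_t\,dW_t-dM_t,\\
X_0=x_0,\qquad Y_T=\varphi(X_T),
\end{array}\right.
\end{equation}
and about the minimization of the cost
\begin{equation}\label{COST}
J=E\Big[\psi(X_T)+g(Y_0)+\int_0^T l(t,X_t,Y_t,Z_t,U_t)\,dt\Big].
\end{equation}
Here $X$, $Y$ and the Brownian motion $W$ have dimensions $d$, $k$ and $m$. In the original, or strong, problem the filtration is that of $W$ and $M=0$. In the weak problem the filtration is arbitrary and $M$ is a martingale orthogonal to $W$.

A relaxation should have an optimal control and should keep the value of the original problem. For controlled diffusions both properties are classical \cite{EKNJ}. For FBSDEs whose generator does not depend on $Z$, the existence of optimal relaxed controls was studied by Bahlali, Gherbal and Mezerdi \cite{BGM} and by Baghery, Khelfallah, Mezerdi and Turpin \cite{BKMT}. The latter paper is our starting point. It leaves open the case of generators depending on $Z$, and it asks for a natural assumption under which $Z$ is tight.

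The results known to us in that case rely on a bound or on a special structure for $Z$. Buckdahn, Labed, Rainer and Tamer \cite{BLRT} minimize $Y_0$ for a scalar Lipschitz equation. A gradient estimate for the HJB equation lets them treat $(Z,U)$ as a control with a compact action set, and they conclude under a convexity assumption. This method was extended to coupled systems in \cite{BKM,BKMM}. In the theory of weak solutions, Ma, Zhang and Zheng \cite{MZZ} assume that the approximating processes $Z^n$ are equicontinuous in $L^2$, and verify this in the nondegenerate Markovian case. Bouchemella and Raynaud de Fitte \cite{BR} take a generator affine in $Z$.

Our aim is to determine all the limits when $Z$ is not tight. In the first part we consider fully coupled systems with a controlled, possibly degenerate, diffusion. The coefficients are Lipschitz in $(t,x,y)$, the generator has quadratic growth, and $Y$ is confined to a compact set carrying a Lyapunov function. We introduce generalized controls through a submartingale problem. Their laws form a compact set, and they are exactly the limits of Brownian trajectories which meet the constraints asymptotically (Theorem \ref{main}).

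In the second part the system is decoupled, and the backward equation is scalar, or Lipschitz, or has small data. The generalized problem is then the closure of the strong problem itself (Theorem \ref{exact}). For $k=1$ and $h=h_0(z)+O(1+|z|)$ we identify the equation which replaces \eqref{FBSDE} (Theorem \ref{scalar}).

In the third part we examine the usual relaxation within this decoupled class. The weak and strong values agree for all problems with $h=h_0(z)+O(1+|z|)$ if and only if
\begin{equation}\label{null}
\liminf_{\theta\in\R^m,\ |\theta|\to\infty}\frac{p\cdot h_0(e\theta^{*})}{|\theta|^2}\le0
\qquad\text{for all }e,p\in\R^k
\end{equation}
(Theorem \ref{gap}). Only the behaviour of the generator on large matrices of rank one matters. We also show that no assumption on $h_0$ alone which admits a non affine function can give tightness of $Z$, or an optimal relaxed control, in a class of systems that allows linear equations to be adjoined (Theorem \ref{nonex}).

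Several ideas come from earlier work. Reading the backward equation forwards, with $Z$ as a control, and approximate solvability are due to Ma and Yong \cite{MY}. The duality with smooth subsolutions goes back to Fleming and Vermes \cite{FV}. We construct the subsolutions by Krylov's shaking of coefficients \cite{Kr}, as was done for compact action sets in \cite{BGQ}. Measuring time by the clock $\int(1+|Z|^2)dt$ is in the spirit of Kurtz \cite{Ku}. Lyapunov functions for quadratic systems are used as in Xing and \v{Z}itkovi\'c \cite{XZ}. Our test functions play the role of the convex functions in the barycentres of \'Emery and Mokobodzki \cite{EM}.

\section{Formulation of the problem}

Let $K$ be a compact metric space. We write
\[
\xi=(x,y)\in\R^{d+k},\qquad a=(z,u)\in\A:=\R^{k\times m}\times K,\qquad \rho(a)=1+|z|^2 .
\]
Let $C_b^\infty$ denote the smooth functions which are bounded together with each of their derivatives. For $f\in C_b^\infty([0,T]\times\R^{d+k})$ put
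\[
B=\begin{pmatrix}b\\-h\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\sigma\\ z\end{pmatrix},\qquad
\cL f(t,\xi,a)=\partial_tf+B\cdot\nabla f+\tfrac12\tr(\Sigma\Sigma^*\nabla^2f).
\]
We use the following assumptions.

\medskip
$\mathbf{(H_1)}$ The functions $b,\sigma,h$ are continuous. The functions $b/\rho$, $\sigma/\sqrt\rho$ and $h/\rho$ are bounded, and Lipschitz in $(t,x,y)$ uniformly in $a$. The function $\varphi$ is bounded and continuous.

$\mathbf{(H_2)}$ A compact set $D\subset\R^k$ is given. There are a function $\Psi\in C_b^\infty(\R^k)$ of $y$ and a constant $C$ such that $\cL\Psi\ge|z|^2-C$ whenever $y\in D$.

$\mathbf{(H_3)}$ The functions $\psi,g,l$ are bounded and continuous.

\medskip
By $\mathbf{(H_1)}$, for $f\in C_b^\infty$ the function $\cL f/\rho$ is bounded, and Lipschitz in $(t,\xi)$ uniformly in $a$. Hence, for $C'$ large enough, $\Psi_0(t,y)=2\Psi(y)+C't$ satisfies
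\begin{equation}\label{lyap}
\cL\Psi_0\ge\rho\qquad\text{for $y$ in a neighbourhood of $D$.}
\end{equation}

\begin{definition}
A \emph{weak control} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$, a progressively measurable $K$-valued process $U$ and a solution $(X,Y,Z,M)$ of \eqref{FBSDE}, such that

(1) $Y$ takes its values in $D$ and $Y_0$ is deterministic;

(2) $E\int_0^T|Z_t|^2dt<\infty$, and $M$ is a square integrable martingale orthogonal to $W$, with $M_0=0$.

\noindent It is a \emph{strong control} if the filtration is the augmented filtration of $W$. When $\sigma$ does not depend on $u$, a \emph{relaxed control} is defined in the same way, with $b,h,l$ averaged in $u$ against a progressively measurable probability kernel $q_t(du)$.
\end{definition}

Apart from (1), the weak and relaxed controls are those of \cite[Section 2]{BKMT}. We denote the infima of $J$ over the three classes by $V_s\ge V_w\ge V_r$.

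An example shows why another class is needed. Let $k=m=T=1$, $K=[-1,1]$, $\varphi=0$ and $h=\frac12z^2+u$. For a strong control, $Y_0=\log E\exp\int_0^1U_tdt$. The controls
\[
U^n_t=\operatorname{sgn}(W_{1/2}-W_{1/2-1/n})\,1_{\{t\ge1/2\}}
\]
all give $Y^n_0=\log\cosh\frac12$. They converge in law to a fair coin, independent of $W$ and tossed at time $\frac12$. For this weak control, \eqref{FBSDE} gives $Z=0$ and $Y_0=0$. The energy of $Z^n$ has concentrated at one instant, and \eqref{FBSDE} has lost its contribution to the drift.

\begin{definition}
Let $y\in\R^k$, and let $a=(Z,U)$ be progressively measurable for the Brownian filtration, with $\int_0^T|Z_t|^2dt<\infty$ a.s. The associated \emph{trajectory} is the unique solution $\xi=(X,Y)$ of
\[
d\xi_t=B(t,\xi_t,a_t)\,dt+\Sigma(t,\xi_t,a_t)\,dW_t,\qquad \xi_0=(x_0,y).
\]
A sequence of trajectories is an \emph{approximate solution} if
\[
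|Y^n_T-\varphi(X^n_T)|+\sup_{t\le T}\dist(Y^n_t,D)\longrightarrow0\quad\text{in probability.}
\]
\end{definition}

Every sequence of strong controls is an approximate solution. Our test functions are
\[
\cT=\big\{f\in C_b^\infty:\ \cL f\text{ is bounded below on }[0,T]\times\R^d\times D\times\A\big\}.
\]

\begin{definition}\label{gen}
A \emph{generalized control} consists of a filtered probability space satisfying the usual conditions and a triple $(y_0,\xi,\nu)$ such that

(1) $y_0\in D$ is deterministic, $\xi=(X,Y)$ is adapted and c\`adl\`ag, $Y$ takes its values in $D$, and $Y_T=\varphi(X_T)$;

(2) $\nu_t(da)$ is a progressively measurable probability kernel on $\A$, and $E\int_0^T\!\int\rho\,d\nu_t\,dt<\infty$;

(3) with $\xi_{0-}=(x_0,y_0)$, for every $f\in\cT$ the process
\[
C^f_t=f(t,\xi_t)-f(0,\xi_{0-})-\int_0^t\!\int_\A\cL f(s,\xi_s,a)\,\nu_s(da)\,ds
\]
is a submartingale, and $EC^f_0\ge0$.

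\noindent Its cost is
\[
J=E\Big[\psi(X_T)+g(y_0)+\int_0^T\!\int_\A l(t,X_t,Y_t,a)\,\nu_t(da)\,dt\Big].
\]
\end{definition}

\begin{remark}
The kernel $\nu$ records the oscillations of $(Z,U)$, and the inequality in (3) accounts for the concentrations of $|Z|^2$. Since a concentration may occur at time $0$, we keep $y_0=Y_{0-}$ as a separate variable.
\end{remark}

\noindent\textbf{Notations.}
\begin{itemize}
\item $\mathcal D$ is the space of c\`adl\`ag paths from $[0,T]$ to $\R^{d+k}$, with the topology of convergence in measure for $dt+\delta_T$.
\item $\mathbb V$ is the space of measures $dt\,\nu_t(da)$ on $[0,T]\times\A$, with the weak topology.
\item The \emph{law} of a generalized control is the law of $(y_0,\xi,\nu)$ on the separable metrizable space $\R^k\times\mathcal D\times\mathbb V$. The set of these laws is $\cG$. The law of a trajectory is defined in the same way, with $y_0=Y_0$ and $\nu_t=\delta_{a_t}$.
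\item $C$ is a constant which may change from line to line. Unbounded smooth functions of $y$, when used as test functions or costs, are cut off outside a neighbourhood of $D$.
\end{itemize}

\section{Control of coupled FBSDEs}

The following theorem identifies the limits of the system.

\begin{theorem}\label{main}
Assume $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$.

i) Every approximate solution has a subsequence whose laws converge to an element of $\cG$.

ii) Every element of $\cG$ is the limit of the laws of an approximate solution.

iii) The set $\cG$ is compact.
\end{theorem}

Part i) is a compactness argument. For ii) we show that no bounded Lipschitz functional separates a generalized control from the trajectories.

\begin{lemma}\label{compact}
Assertion i) of Theorem \ref{main} holds.
\end{lemma}

\begin{proof}
Choose $\delta_n\to0$ with $P(\sup_t\dist(Y^n_t,D)\ge\delta_n)\to0$. Let $\tau_n$ be the first time at which $\dist(Y^n_t,D)\ge\delta_n$, and replace $Z^n$ by $0$ after $\tau_n$. This changes the trajectory only on an event of vanishing probability. We call the new sequence the \emph{stopped} approximate solution. By It\^o's formula, localization and \eqref{lyap}, for large $n$,
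\begin{equation}\label{energy}
E\int_0^T\rho(a^n_t)\,dt\le2\|\Psi_0\|_\infty+T .
\end{equation}
The sets $\{\nu:\int\rho\,d\nu\le R\}$ are compact in $\mathbb V$, so $(\nu^n)$ is tight. By $\mathbf{(H_1)}$ and \eqref{energy}, the drift of $\xi^n$ has bounded expected variation and its martingale part is bounded in $L^2$. Hence $(\xi^n)$ is tight, by Lemma \ref{topology}.

Passing to a subsequence and using Skorokhod's representation, we may suppose that $(Y_0^n,\xi^n,\nu^n)\to(y_0,\xi,\nu)$ a.s. Along a further subsequence, $\xi^n_t\to\xi_t$ a.s. for every $t$ in a set $\mathbb T\ni T$ of full Lebesgue measure. We use the usual augmentation of the filtration generated by $\xi$ and by the restrictions of $\nu$ to $[0,t]\times\A$, and we choose a progressively measurable disintegration of $\nu$. Condition (1) of Definition \ref{gen} is clear, and (2) follows from \eqref{energy} and Fatou's lemma.

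Let $f\in\cT$. Choose $c_f$ such that $\cL f\ge-c_f$ whenever $y\in D$ or $z=0$, and put $F=\max(\cL f,-c_f)$. Since $\cL f/\rho$ is Lipschitz in $y$, we have $\cL f\ge F-C\delta_n\rho$ along the $n$-th stopped trajectory. Let $s<t$ belong to $\mathbb T$. Let $\Theta\ge0$ be a bounded continuous function of finitely many variables $\xi_{s_i}$ and $\int_0^{s_i}\!\int\phi_i\,d\nu_r\,dr$, where $s_i\in\mathbb T\cap[0,s]$ and the $\phi_i$ are bounded and continuous. Write $\Theta^n$ for its value on the $n$-th trajectory. It\^o's formula and \eqref{energy} give
\[
E\big[\Theta^n\,(f(t,\xi^n_t)-f(s,\xi^n_s))\big]\ge
E\Big[\Theta^n\int_s^t\!\int F(r,\xi^n_r,a)\,\nu^n_r(da)\,dr\Big]-C\delta_n .
\]
The left side converges. The function $F$ is continuous and bounded below, so the integral on the right is lower semicontinuous in $(\xi,\nu)$ by Lemma \ref{topology}. Since $F=\cL f$ for $y\in D$, Fatou's lemma yields $E[\Theta(C^f_t-C^f_s)]\ge0$. Starting from the initial point instead of time $s$ gives $EC^f_t\ge0$. The process $C^f$ is right continuous and dominated by an integrable variable. These inequalities therefore extend to all times and to the augmented filtration.
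\end{proof}

Now fix a generalized control $(y_0,\hat\xi,\hat\nu)$ and a bounded Lipschitz function $\phi:[0,T]\times\R^{d+k}\times\A\to\R^N$. We enlarge the state to $\eta=(\xi,I)$, where
\[
I_t=\int_0^t\!\int\phi(s,\xi_s,a)\,\nu_s(da)\,ds,\qquad \eta^0=(x_0,y_0,0).
\]
The enlarged coefficients are $\bar B=(B,\phi)$ and $\bar\Sigma=(\Sigma,0)$, and the enlarged operator is $\bar\cL f=\cL f+\phi\cdot\nabla_If$.

\begin{lemma}\label{verif}
If $f\in C_b^\infty([0,T]\times\R^{d+k+N})$ and $\bar\cL f\ge0$ whenever $y\in D$, then $f(0,\eta^0)\le Ef(T,\hat\eta_T)$.
\end{lemma}

\begin{proof}
For each fixed $\iota\in\R^N$, the function $f(\cdot,\cdot,\iota)$ belongs to $\cT$. Both $f$ and $\cL f/\rho$ are Lipschitz in $\iota$. By approximation with finitely valued variables, the submartingale inequality on $[s,t]$ remains true when $\iota$ is replaced by $\hat I_s$. Take a partition $0=t_0<\dots<t_n=T$ and read $\hat\xi_{t_0}$ as $\hat\xi_{0-}$. On each interval, move first $(t,\xi)$ and then $I$. This shows that $Ef(T,\hat\eta_T)-f(0,\eta^0)$ is at least
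\[
E\sum_j\int_{t_j}^{t_{j+1}}\!\!\int\Big[\cL f(r,\hat\xi_r,\hat I_{t_j},a)
+\phi(r,\hat\xi_r,a)\cdot\nabla_If(t_{j+1},\hat\xi_{t_{j+1}},\hat I_r)\Big]\hat\nu_r(da)\,dr .
\]
As the mesh tends to $0$, this converges to $E\int_0^T\!\int\bar\cL f\,d\hat\nu_r\,dr\ge0$, by right continuity and dominated convergence.
\end{proof}

The next lemma constructs smooth subsolutions. Trajectories do not depend continuously on their initial point uniformly in $Z$. A discount proportional to $\rho$ restores this uniformity for the costs, and the Lyapunov function will then compensate for the discount.

\begin{lemma}\label{shake}
Let $G$ and $c$ be bounded Lipschitz functions of $\eta$, with $\inf c>0$. Put
\[
\Gamma_t=\exp\Big(-\int_0^tc(\eta_s)\rho(a_s)\,ds\Big),\qquad v=\inf E[\Gamma_TG(\eta_T)],
\]
where the infimum is over the trajectories starting from $\eta^0$ for which $Z$ is bounded. For every $\eps>0$ there is $f\in C_b^\infty$ such that
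\[
|f|\le\|G\|_\infty,\qquad \bar\cL f\ge c\rho f,\qquad f(T,\cdot)\le G+\eps,\qquad f(0,\eta^0)\ge v-\eps .
\]
\end{lemma}

\begin{proof}
Extend the coefficients to $t\in\R$ by their values at $0$ and $T$. Let $0<\delta<1$. A shaken control is a process $(a,s,e)$ on $[0,1]$, progressively measurable for a Brownian filtration, where $a$ is bounded, $s$ is real, $e$ is $\R^{d+k+N}$-valued, and $|s|,|e|\le\delta$. For $t<T$ and $\lambda=T-t$, solve
\[
d\eta_r=\lambda\bar B(t+\lambda r+s_r,\eta_r+e_r,a_r)\,dr+\sqrt\lambda\,\bar\Sigma(t+\lambda r+s_r,\eta_r+e_r,a_r)\,dW_r,\qquad\eta_0=\eta,
\]
and put
\[
j(t,\eta;a,s,e)=E\Big[\exp\Big(-\lambda\int_0^1c(\eta_r+e_r)\rho(a_r)\,dr\Big)G(\eta_1)\Big].
\]
Let $v_\delta(t,\eta)$ be the infimum of $j$ over the shaken controls. By Brownian scaling, it is the value of the problem on $[t,T]$ in which the coefficients may be evaluated at shifted points.

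\emph{Step 1: a modulus independent of the control.} Compare $(t,\eta;a,s,e)$ and $(t',\eta';a,s',e')$, with the same $a$ and with $t,t'$ in a compact subset of $(-\infty,T)$. Suppose that $|t-t'|$, $|\eta-\eta'|$, $|s-s'|$ and $|e-e'|$ are at most $\alpha\le1$. Let $A_r=\int_0^r\rho(a_{r'})dr'$. By $\mathbf{(H_1)}$, the two drifts differ by at most $C(|\eta_r-\eta'_r|+\alpha)\rho$, and the two diffusion coefficients by at most $C(|\eta_r-\eta'_r|+\alpha)\sqrt\rho$. Hence, for $C_1$ large,
\[
\exp(-C_1A_r)\big(|\eta_r-\eta'_r|^2+\alpha^2\big)
\]
is a nonnegative supermartingale. The maximal inequality gives
\[
P\big(A_1\le R,\ \sup_r|\eta_r-\eta'_r|>\sqrt\alpha\big)\le2\alpha\exp(C_1R).
\]
On $\{A_1>R\}$, both discount factors are at most $\exp(-c_1R)$ for some $c_1>0$. Therefore
\[
|j-j'|\le\omega(\alpha):=C\inf_{R>0}\big\{\exp(-c_1R)+\alpha\exp(C_1R)+(1+R)\sqrt\alpha\big\}.
\]
The function $\omega$ depends neither on the controls nor on $\delta$, and $\omega(0+)=0$. In particular $v_\delta$ is continuous, and
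\begin{equation}\label{low}
v_\delta(t,\eta)\ge v-\omega(\delta)\qquad\text{if }-\delta\le t\le0,\quad|\eta-\eta^0|\le\delta .
\end{equation}
Using a control with $z=0$, we also get
\begin{equation}\label{up}
v_\delta(t,\eta)\le G(\eta)+C\sqrt{T-t}\qquad\text{if }T-1\le t<T.
\end{equation}

\emph{Step 2: mollification.} Let $\vartheta$ be a smooth probability density with compact support in $\{\delta/2<s<\delta,\ |e|<\delta\}$. For $t<T+\delta/2$ define
\[
f(t,\eta)=\int v_\delta(t-s,\eta-e)\,\vartheta(s,e)\,ds\,de .
\]
Then $f\in C_b^\infty$ and $|f|\le\|G\|_\infty$. For small $\delta$, the last two assertions of the lemma follow from \eqref{low} and \eqref{up}.

Fix $t\in[0,T]$, $\eta$, $a\in\A$ and $0<r<\delta/2$. Let $\eta^a_r$ and $\Gamma^a_r$ be the state and the discount factor at time $t+r$ for the unshaken equation started from $(t,\eta)$ with the constant control $a$. If we start from $(t-s,\eta-e)$ and use the constant shaken control $(a,s,e)$ for a duration $r$, we reach $\eta^a_r-e$ with the same discount factor. We may then continue with a nearly optimal control. By Step 1, finitely many controls suffice for this on any compact set of states, and the costs are bounded outside that set. Thus
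\[
v_\delta(t-s,\eta-e)\le E\big[\Gamma^a_r\,v_\delta(t+r-s,\eta^a_r-e)\big].
\]
Integration against $\vartheta$ gives $f(t,\eta)\le E[\Gamma^a_rf(t+r,\eta^a_r)]$. Apply It\^o's formula, divide by $r$ and let $r\to0$. We obtain $\bar\cL f-c\rho f\ge0$ at $(t,\eta,a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part i) is Lemma \ref{compact}. For ii), put $S=1\wedge\sup_t\dist(Y_t,D)$. Let $\mathcal S$ be the weak closure of the set of laws of $(\eta_T,S)$, over the trajectories starting from $\eta^0$ with bounded $Z$.

\emph{Step 1: $\mathcal S$ is convex.} Let $a^0,a^1$ be two bounded controls, and let $O_\eps$ be the event that the first coordinate of $W_\eps$ is positive. Use $a^1$ on $(\eps,T]\times O_\eps$ and $a^0$ elsewhere. Off $O_\eps$, the trajectory is that of $a^0$. On $O_\eps$, its uniform distance from that of $a^1$ tends to $0$ in probability as $\eps\to0$. By Blumenthal's law, $E[1_{O_\eps}H]\to\frac12EH$ for every bounded functional $H$ of $W$. So the midpoint of the two laws lies in $\mathcal S$. Since $\mathcal S$ is closed, it is convex.

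\emph{Step 2: the law of $(\hat\eta_T,0)$ belongs to $\mathcal S$.} Bounded Lipschitz functions generate the weak topology. By the Hahn--Banach theorem, it is enough to show for each such function $F$ that
\begin{equation}\label{sep}
\inf EF(\eta_T,S)\le EF(\hat\eta_T,0),
\end{equation}
where the infimum is over the trajectories above. Let $\Lambda$ be a Lipschitz constant of $F$. Subtracting a constant from $F$, we may suppose that $G:=F(\cdot,0)\le-2\Lambda$.

Fix $\eps>0$. Let $\chi:\R^k\to[0,1]$ be smooth, equal to $0$ where $\dist(y,D)\le\eps$ and to $1$ where $\dist(y,D)\ge2\eps$. For $C_\eps$ large, the function
\[
c(y)=\eps+C_\eps\min\big(1,\dist(y,D)/\eps\big)
\]
satisfies $\cL\chi\le c\rho$. With the discount factor of Lemma \ref{shake}, the process $\Gamma_t(1+\chi(Y_t))$ is then a supermartingale starting from $1$. Let $\tau$ be the first time at which $\dist(Y_t,D)\ge2\eps$. Optional stopping gives $E[\Gamma_\tau1_{\{\tau\le T\}}]\le E[1-\Gamma_T]$. Since $\Gamma$ decreases, it follows that $P(\tau\le T)\le2E[1-\Gamma_T]$. Consequently
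\[
EF(\eta_T,S)\le EG(\eta_T)+2\Lambda E[1-\Gamma_T]+2\Lambda\eps\le E[\Gamma_TG(\eta_T)]+2\Lambda\eps .
\]
The left side of \eqref{sep} is thus at most $v+2\Lambda\eps$.

Let $f$ be given by Lemma \ref{shake}. For $y\in D$ we have $c=\eps$, so that $\bar\cL f\ge-\eps\|G\|_\infty\rho$. By \eqref{lyap}, Lemma \ref{verif} applies to $f+\eps\|G\|_\infty\Psi_0$. It gives
\[
v\le f(0,\eta^0)+\eps\le EG(\hat\eta_T)+2\eps\big(1+\|G\|_\infty\|\Psi_0\|_\infty\big).
\]
Letting $\eps\to0$ proves \eqref{sep}.

\emph{Step 3: conclusion.} Apply Step 2, for each $N$, with $\phi=(\phi_1,\dots,\phi_N)$, where the $\phi_i$ are those of Lemma \ref{topology}. A diagonal argument gives trajectories whose laws converge to that of $(y_0,\hat\xi,\hat\nu)$ and for which $S^n\to0$ in probability. The variables $Y^n_T-\varphi(X^n_T)$ converge in law to $\hat Y_T-\varphi(\hat X_T)=0$. This proves ii).

Finally, let $(P_n)$ be a sequence in $\cG$. By ii), there is an approximate solution whose $n$-th law is within Prokhorov distance $1/n$ of $P_n$. By i), a subsequence of $(P_n)$ converges in $\cG$. This proves iii).
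\end{proof}

\begin{corollary}\label{opt}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_3)}$ and that an approximate solution exists. Then there is an optimal generalized control. Its cost is the least value of $\liminf_nJ^n$ over all approximate solutions, where $J^n$ is the cost \eqref{COST} of the $n$-th trajectory.
\end{corollary}

\begin{proof}
By $\mathbf{(H_3)}$ and Lemma \ref{topology}, the cost is a continuous function of the law. Apply Theorem \ref{main}.
\end{proof}

\section{Control of decoupled FBSDEs}

We now impose the terminal condition exactly, under the following assumption.

\medskip
$\mathbf{(H_4)}$ The coefficients $b,\sigma$ depend only on $(t,x,u)$, and
\begin{equation}\label{loclip}
|h(t,x,y,z,u)-h(t,x,y',z',u)|\le L(|y-y'|+|z-z'|)+L'(|z|+|z'|)|z-z'| .
\end{equation}
A positive number $\kappa\ge\|\varphi\|_\infty+T\sup|h(t,x,y,0,u)|$ is fixed, and either $k=1$ or $L'\kappa\le\eps_0$. The set $D$ is the closed ball with centre $0$ and radius $r=C_0\kappa$.

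\medskip
The constants $\eps_0>0$ and $C_0\ge1$ are those of Lemma \ref{bsde}. They depend only on $L$ and on an upper bound for $T$. There is no smallness condition for scalar equations, nor for Lipschitz systems, where $L'=0$. By the same lemma, $\mathbf{(H_2)}$ holds and every Brownian control $U$ has exactly one solution with $Y$ in $D$. The set $D$ therefore excludes no control.

\begin{theorem}\label{exact}
Assume $\mathbf{(H_1)}$, $\mathbf{(H_3)}$ and $\mathbf{(H_4)}$. Then $\cG$ is the closure of the set of laws of strong controls. The generalized problem has an optimal control, and its value is $V_s$. The optimal laws are exactly the limit points of the minimizing sequences of strong controls.
\end{theorem}

\begin{proof}
Strong controls are generalized controls by It\^o's formula, and $\cG$ is closed. Conversely, an element of $\cG$ is the limit of a stopped approximate solution $(X^n,\tilde Y^n,\tilde Z^n,U^n)$. For large $n$ we have $|\tilde Y^n|\le r+\delta_n+\kappa\le3r$. Let $(Y^n,Z^n)$ solve the backward equation with the control $U^n$ and the terminal value $\varphi(X^n_T)$. The forward component is unchanged. Since $\tilde Y^n_T-\varphi(X^n_T)\to0$ in $L^2$, Lemma \ref{bsde} gives
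\[
E\Big[\sup_t|Y^n_t-\tilde Y^n_t|^2+\int_0^T|Z^n_t-\tilde Z^n_t|^2dt\Big]\longrightarrow0 .
\]
The laws of the strong controls $U^n$ thus have the same limit. The other assertions follow from the compactness of $\cG$ and the continuity of the cost.
\end{proof}

Taking $K$ to be one point, we obtain a characterization of the solution of a backward system by inequalities which pass to weak limits.

\begin{corollary}
Under $\mathbf{(H_1)}$ and $\mathbf{(H_4)}$, if there is no control, the submartingale problem of Definition \ref{gen} has a unique solution in law. It is the strong solution of \eqref{FBSDE}.
\end{corollary}

We next make the limit equation explicit in the scalar case. We use the following structure.

\medskip
$\mathbf{(H_5)}$ There is a function $h_0(z)$, satisfying an inequality of the form \eqref{loclip}, such that $|h(t,x,y,z,u)-h_0(z)|\le C(1+|z|)$. We call $h_0$ a \emph{principal part} of $h$.

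\medskip
For $k=1$ put
\[
\gamma_-=\liminf_{|z|\to\infty}\frac{2h_0(z)}{|z|^2},\qquad
\gamma_+=\limsup_{|z|\to\infty}\frac{2h_0(z)}{|z|^2},\qquad
\Phi_\gamma(y)=\int_0^y\exp(\gamma s)\,ds .
\]
To include the jump at time $0$, we extend the filtration to $[-1,0)$ by the trivial $\sigma$-field, and each process by its value at $0-$.

\begin{theorem}\label{scalar}
Assume $k=1$, $\mathbf{(H_1)}$, $\mathbf{(H_4)}$ and $\mathbf{(H_5)}$. A triple $(y_0,\xi,\nu)$ satisfying (1) and (2) of Definition \ref{gen} is a generalized control if and only if the following hold.

i) $M^X=X-x_0-\int_0^\cdot\!\int b\,d\nu_s\,ds$ is a continuous martingale starting from $0$, with bracket $\int_0^\cdot\!\int\sigma\sigma^*d\nu_s\,ds$.

ii) $Y$ is a semimartingale, $[X,Y]=\int_0^\cdot\!\int\sigma z^*d\nu_s\,ds$, and the process
\[
\Pi_t=\langle Y^c\rangle_t-\int_0^t\!\int|z|^2\,d\nu_s\,ds
\]
is nondecreasing.

iii) The process
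\begin{equation}\label{price}
N^\gamma_t=Y_t-y_0+\int_0^t\!\int h\,d\nu_s\,ds+\frac\gamma2\Pi_t+\sum_{0\le s\le t}\big(\Phi_\gamma(\Delta Y_s)-\Delta Y_s\big),\qquad N^\gamma_{0-}=0,
\end{equation}
is a local submartingale for $\gamma=\gamma_+$ and a local supermartingale for $\gamma=\gamma_-$.
\end{theorem}

\begin{proof}
Call $f\in C_b^\infty$ \emph{$h$-convex} if $f_{yy}\ge\gamma_+f_y$ and $f_{yy}\ge\gamma_-f_y$ for $y\in D$. We have
\[
\cL f=\tfrac12|z|^2f_{yy}-h_0(z)f_y+O(1+|z|).
\]
So every $f\in\cT$ is $h$-convex, and $f+\eps\Psi_0\in\cT$ for every $h$-convex $f$ and every $\eps>0$. In Definition \ref{gen} we may therefore replace $\cT$ by the $h$-convex functions.

Suppose that i) holds and that $Y$ is a semimartingale. Put $\Xi=[X,Y]-\int_0^\cdot\!\int\sigma z^*d\nu_s\,ds$ and
\[
j_f(\Delta)=f(t,X_t,Y_{t-}+\Delta)-f(t,X_t,Y_{t-})-f_y(t,X_t,Y_{t-})\Delta .
\]
With the derivatives evaluated at $(t,X_t,Y_{t-})$, It\^o's formula reads
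\begin{equation}\label{ito}
dC^f=\nabla_xf\cdot dM^X+f_y\,dN^0+\nabla_xf_y\cdot d\Xi+\tfrac12f_{yy}\,d\Pi+j_f(\Delta Y).
\end{equation}

\emph{Sufficiency.} Let $f$ be $h$-convex and $\gamma\in\{\gamma_-,\gamma_+\}$. The function $\exp(-\gamma y)f_y$ is nondecreasing on $D$, so $j_f(\Delta Y)\ge f_y(\Phi_\gamma(\Delta Y)-\Delta Y)$. By ii) and \eqref{ito}, the process
\[
C^f-\int\nabla_xf\cdot dM^X-\int(f_y)^+dN^{\gamma_+}+\int(f_y)^-dN^{\gamma_-}
\]
is nondecreasing. By iii), $C^f$ is a local submartingale. It is dominated by an integrable variable, so it is a submartingale.

\emph{Necessity.} If $f$ depends only on $x$, then $\pm f\in\cT$, and $C^f$ is a martingale. This gives i), by \cite[Theorem II.2.42]{JS}. Choose a multiple $\Phi$ of an exponential such that $\Phi''-\gamma_\pm\Phi'\ge1$ on $D$. The functions $\Phi$ and $y+C\Phi$ are $h$-convex for large $C$. Hence $Y$ is a semimartingale, and it is special because it is bounded.

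Choose one predictable increasing process which dominates $\Xi$, $\Pi$, the predictable finite variation part of $N^0$, and the compensator of the jumps of $Y$, as in \cite[Proposition II.2.9]{JS}. Let $\zeta$, $\pi$, $\beta$ and $\mu(d\Delta)$ be the respective densities, so that $\int\Delta^2\mu(d\Delta)<\infty$. For $h$-convex $f$, the predictable finite variation part of $C^f$ is nondecreasing. By \eqref{ito}, this means that almost everywhere
\begin{equation}\label{point}
\beta f_y+\zeta\cdot\nabla_xf_y+\tfrac12\pi f_{yy}+\int j_f(\Delta)\,\mu(d\Delta)\ge0 .
\end{equation}
The left side is continuous for $C^2$ convergence on compact sets, and the $h$-convex functions are separable for this convergence. So the exceptional set can be chosen independently of $f$. Fix a point outside it and write $(\bar x,\bar y)=(X_t,Y_{t-})$. For $w\in\R^d$, each of the functions
\[
n^{-1}(y-\bar y)\sin\big(nw\cdot(x-\bar x)\big),\qquad n^{-2}\sqrt{1+n^2(y-\bar y)^2}
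\]
becomes $h$-convex after adding $Cn^{-1}\Phi$. Insert them in \eqref{point} and let $n\to\infty$. The first gives $\zeta\cdot w\ge0$ for every $w$, so $\zeta=0$. For the second we have $0\le j_f(\Delta)\le\min(\Delta^2,2|\Delta|/n)$, and we obtain $\pi\ge0$. This proves ii).

Finally, $\Phi_{\gamma_+}$ and $-\Phi_{\gamma_-}$ are $h$-convex, and \eqref{ito} gives $dC^{\Phi_\gamma}=\exp(\gamma Y_-)\,dN^\gamma$. This proves iii).
\end{proof}

\begin{remark}
The last two terms of \eqref{price} are missing from \eqref{FBSDE}. When $\gamma_-=\gamma_+$, they have the form familiar from exponential utility \cite{Be,Mo}. The description by two exponential inequalities recalls the quadratic semimartingales of Barrieu and El Karoui \cite{BE}. Here these terms are forced by the Brownian problem.
\end{remark}

\section{Comparison with the usual relaxed problem}

In this section $h_0:\R^{k\times m}\to\R^k$ is any function satisfying \eqref{loclip}. We first decide when the orthogonal martingale leaves the value unchanged.

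\begin{theorem}\label{gap}
The following statements are equivalent.

a) $V_w=V_s$ for every problem satisfying $\mathbf{(H_1)}$ and $\mathbf{(H_3)}$--$\mathbf{(H_5)}$ with principal part $h_0$.

b) The function $h_0$ satisfies \eqref{null}.

\noindent If they hold, then in each such problem every weak control is a limit in law of strong controls. When $\sigma$ does not depend on $u$, the same is true of every relaxed control, and $V_r=V_s$.
\end{theorem}

\begin{proof}
Assume b). Let $f\in\cT$, fix $(t,x,y)$ with $y\in D$, and put $p=\nabla_yf(t,x,y)$. For $z=e\theta^*$,
\[
-C\le\cL f=\tfrac12|\theta|^2\,e\cdot\nabla^2_yf\,e-p\cdot h_0(e\theta^*)+O(1+|\theta|).
\]
Using \eqref{null} with $-p$, we get
\[
\tfrac12\,e\cdot\nabla_y^2f\,e\ge\limsup_{|\theta|\to\infty}|\theta|^{-2}\,p\cdot h_0(e\theta^*)\ge0 .
\]
So $f$ is convex in $y$ on the ball $D$. Given a weak or relaxed control, put $\nu_t=\delta_{Z_t}\otimes q_t$, with $q_t=\delta_{U_t}$ in the weak case. Since $M$ is orthogonal to $W$, It\^o's formula shows that $C^f$ is the sum of a martingale and
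\[
\frac12\int_0^\cdot\tr\big(\nabla_y^2f\,d\langle M^c\rangle\big)
+\sum_{s\le\cdot}\big(f(s,\xi_s)-f(s,\xi_{s-})-\nabla_yf(s,\xi_{s-})\cdot\Delta Y_s\big).
\]
This process is nondecreasing, so we have a generalized control. Theorem \ref{exact} now gives a) and the last assertions.

Assume that b) fails. After rescaling, there are a unit vector $e$ and a vector $p$ such that $p\cdot h_0(e\theta^*)\ge4|\theta|^2-C$. Write $z=e\theta^*+z^\perp$ with $\theta=z^*e$, and $y^\perp=y-(e\cdot y)e$. By \eqref{loclip} and Young's inequality, there is $\Lambda>0$ such that
\[
p\cdot h_0(z)\ge3|\theta|^2-\Lambda|z^\perp|^2-C .
\]
Let $f(y)=-p\cdot y-(e\cdot y)^2+(\Lambda+2)|y^\perp|^2$. Then there are $r_0,C_1>0$ such that
\begin{equation}\label{nonconvex}
\tfrac12\tr(z^*\nabla^2f\,z)-h_0(z)\cdot\nabla f(y)\ge2|z|^2-C-C|y|(1+|z|^2)\ge-C_1\qquad\text{for }|y|\le r_0 .
\end{equation}

Let $T\le1$. Let $\beta$ and $\varpi$ be smooth probability densities supported in $(T/2,T)$ and $(T/4,T/2)$ respectively, with $\beta\le4/T$. Take $K=\{-1,1\}$, let $b,\sigma,\varphi,\psi$ vanish, and put
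\[
h=h_0(z)+\eps\beta(t)ue,\qquad g=-f,\qquad l=\varpi(t)f(y).
\]
Fix $\eps>0$ so small that $\kappa=5\eps$ satisfies $L'\kappa\le\eps_0$ and $C_0\kappa\le r_0$. All the assumptions then hold as soon as $T|h_0(0)|\le\eps$.

For a strong control, \eqref{nonconvex} shows that $f(Y_t)+C_1t$ is a submartingale on $[0,T/2]$. Hence $V_s\ge-C_1T$. Now reveal at time $T/4$ a fair sign $\varsigma$ independent of $W$, and take $U=\varsigma$ from then on. A solution of \eqref{FBSDE} is
\[
Z=0,\qquad M_t=\eps\varsigma e\,1_{\{t\ge T/4\}},\qquad Y_t=(T-t)h_0(0)+M_t\int_t^T\beta(s)\,ds .
\]
It stays in $D$, and its cost is $\frac12(f(\eps e)+f(-\eps e))+O(T)=-\eps^2+O(T)$. Thus $V_w<V_s$ for small $T$.
\end{proof}

\begin{remark}
For $k=1$, condition \eqref{null} reads $\gamma_-\le0\le\gamma_+$. For systems, it holds if $h_0$ is subquadratic, or odd, or zero on matrices of rank one, as is $z\mapsto(\det z,0)$ for $k=m=2$. It fails for every nonzero linear function of $zz^*$.
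\end{remark}

Even when the values agree, the usual relaxed problem need not have a solution.

\begin{theorem}\label{nonex}
Suppose that $h_0$ is not affine. There is a problem satisfying $\mathbf{(H_1)}$, $\mathbf{(H_3)}$ and $\mathbf{(H_4)}$, with backward variable $(Y,Y',Y'')\in\R^k\times\R^{k\times m}\times\R^k$, such that

i) $K$ is convex, the forward equation is uncontrolled, and the cost does not involve the control or the martingale integrands;

ii) the generator is the sum of $(h_0(Z),0,0)$ and a function affine in $(Z,u)$, where $Z$ is the integrand of $Y$;

iii) there is no optimal strong, weak or relaxed control;

iv) along no minimizing sequence of strong controls are the laws of $Z$ tight in $L^2(0,T)$.
\end{theorem}

\begin{proof}
Since $h_0$ is continuous and not affine, there are matrices $\bar z,\zeta$ such that
\[
w:=\tfrac12\big(h_0(\bar z+\zeta)+h_0(\bar z-\zeta)\big)-h_0(\bar z)\ne0 .
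\]
Let $\chi:\R^k\to[0,1]$ be smooth, equal to $1$ for $|x|\le\eps/2$ and to $0$ for $|x|\ge\eps$. Put $\sigma(x)=\chi(x)\bar z$, and let $dX=\sigma(X)dW$ with $X_0=0$, so that $|X|\le\eps$. Let $K$ be the closed ball of radius $2\eps$ in $\R^k$, and let $\beta$ be as in the previous proof. Consider
\begin{align*}
-dY&=\big[h_0(Z)-h_0(\sigma(X))+\beta(t)U\big]dt-Z\,dW-dM,& Y_T&=X_T,\\
-dY'&=\big[Z-\sigma(X)\big]dt-Z'dW-dM',& Y'_T&=0,\\
-dY''&=\beta(t)U\,dt-Z''dW-dM'',& Y''_T&=0 .
\end{align*}
The terminal function is truncated outside $\{|x|\le\eps\}$. The constants in \eqref{loclip} do not depend on $\eps$ or $T$. Choosing first $\eps$ and then $T/\eps$ small, we obtain $\mathbf{(H_4)}$ with $\kappa=20\eps$. For a vector $c\ne0$ to be chosen, the cost is
\[
J=|Y_0|^2+|Y''_0-c|^2+E\int_0^T|Y'_t|^2dt .
\]

\emph{The infimum is zero.} Let $s_n(t)=(-1)^{\lfloor nt\rfloor}$. Let $\tau_n$ be the minimum of $T/2$ and the first time at which $|X_t|\ge\eps/2$ or $|\zeta\int_0^ts_n\,dW|\ge\eps$. Since $\int s_n\,dW$ is a Brownian motion, $\inf_nE\tau_n>0$. Put
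\[
R^n_t=\zeta\int_0^{t\wedge\tau_n}s_n\,dW-\int_0^{t\wedge\tau_n}\big(h_0(\bar z+s_n(s)\zeta)-h_0(\bar z)\big)ds .
\]
If $T/\eps$ is small, then $|R^n|\le2\eps$, and $U^n=R^n$ is a control. Substitution in the first equation shows that
\[
Y^n_t=X_t+R^n_t\int_t^T\beta(s)\,ds,\qquad Z^n_t=\sigma(X_t)+s_n(t)\zeta1_{\{t\le\tau_n\}} .
\]
The other two components are conditional expectations, and the whole solution lies in $D$. We have $Y^n_0=0$, $|Y'^n|\le C/n$ and
\[
Y''^n_0=ER^n_{T/2}=-wE\tau_n+O(1/n).
\]
Pass to a subsequence along which $E\tau_n$ converges, and take $c=-w\lim E\tau_n$. Then $J(U^n)\to0$, so $V_s=V_w=V_r=0$.

\emph{The infimum is not attained.} For every weak or relaxed control, taking expectations in the first and third equations gives
\begin{equation}\label{mean}
Y_0-Y''_0=E\int_0^T\big(h_0(Z_t)-h_0(\sigma(X_t))\big)dt .
\end{equation}
If $J=0$, then $Y'=0$. Its drift then vanishes, so $Z=\sigma(X)$. Now \eqref{mean} gives $c=0$, a contradiction.

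\emph{There is no tightness.} Take any minimizing sequence of strong controls. By Lemma \ref{bsde}, the variables $\int_0^T|Z^n_t|^2dt$ are bounded in $L^2$. It\^o's formula gives
\[
|Y'^n_0|^2+E\int_0^T|Z'^n_t|^2dt=2E\int_0^TY'^n_t\cdot(Z^n_t-\sigma(X_t))\,dt\longrightarrow0 .
\]
By the second equation, $\int_0^\cdot(Z^n_s-\sigma(X_s))ds\to0$ in $L^2(dt\otimes P)$. If the laws of $Z^n$ were tight in $L^2(0,T)$, every limit in law of $Z^n-\sigma(X)$ would have a zero primitive. So $Z^n-\sigma(X)$ would tend to $0$ in $L^2(0,T)$, in probability. By \eqref{loclip} and uniform integrability, the right side of \eqref{mean} would tend to $0$, whereas the left side tends to $-c$.
\end{proof}

\section{Conclusion}

For decoupled Markovian systems satisfying $\mathbf{(H_1)}$, $\mathbf{(H_3)}$ and $\mathbf{(H_4)}$, we have determined the closure of the control problem when the generator depends on $Z$. It is a submartingale problem, it has an optimal control, and it keeps the value. The usual relaxation keeps the value for all data with a given principal part exactly under \eqref{null}. The tightness of $Z$ sought in \cite{BKMT} can fail for every non affine nonlinearity, once linear equations are adjoined.

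For coupled systems, and for quadratic systems with large data, we have identified only the limits of approximate solutions. Passing to exact solutions would require a stability property like that of Lemma \ref{bsde}, which we do not prove in that generality. We have also assumed Lipschitz coefficients, whereas the decoupled result of \cite{BKMT} asks only for continuous $b$ and $\sigma$.

\section{Appendix}

We collect the facts on the path space and on backward equations that were used above.

\begin{lemma}\label{topology}
i) Let $\xi^n=\xi^n_0+A^n+M^n$ be continuous semimartingales. Suppose that $\xi_0^n$ and the expected total variation of $A^n$ are bounded uniformly in $n$, and that the martingales $M^n$ are bounded in $L^2$. Then their laws are tight on $\mathcal D$.

ii) We have $(\xi^n,\nu^n)\to(\xi,\nu)$ in $\mathcal D\times\mathbb V$ if and only if $\xi^n_T\to\xi_T$ and the measures $dt\,\delta_{\xi^n_t}\otimes\nu^n_t$ converge weakly to $dt\,\delta_{\xi_t}\otimes\nu_t$. Hence there are bounded Lipschitz functions $\phi_i$ such that
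\[
(\xi,\nu)\longmapsto\Big(\xi_T,\Big(\int_0^T\!\int\phi_i(t,\xi_t,a)\,\nu_t(da)\,dt\Big)_{i\ge1}\Big)
\]
is a homeomorphism onto its image in $\R^{d+k}\times\R^{\mathbb N}$.
\end{lemma}

\begin{proof}
i) The conditional variations and $\sup_tE|\xi^n_t|$ are bounded. This is the criterion of Meyer and Zheng \cite{MZ}, and it gives tightness in the $S$-topology of Jakubowski \cite{J}. Convergence in $S$ implies convergence in measure and at time $T$.

ii) Suppose that $(\xi^n,\nu^n)\to(\xi,\nu)$, and let $\phi$ be bounded and Lipschitz. Replacing $\xi^n$ by $\xi$ in $\int\phi(t,\xi^n_t,a)\,d\nu^n$ makes a vanishing error. The function $\phi(t,\xi_t,a)$ is continuous $\nu$-almost everywhere, so the integrals converge. For the converse, test against functions of $(t,a)$ and against $(t,\xi')\mapsto1\wedge|\xi'-\xi_t|$. Finally, weak convergence on a Polish space is determined by countably many bounded Lipschitz functions.
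\end{proof}

The next lemma follows the standard arguments of Kobylanski \cite{Ko} and Tevzadze \cite{T}. The filtration is Brownian. We write $E_\tau$ for the conditional expectation at a stopping time $\tau$, and $\|Z\|_{\rm BMO}^2=\sup_\tau\|E_\tau\int_\tau^T|Z_t|^2dt\|_\infty$.

\begin{lemma}\label{bsde}
There are $C_0\ge1$ and $\eps_0>0$, depending only on $L$ and on an upper bound for $T$, such that $\mathbf{(H_1)}$ and $\mathbf{(H_4)}$ imply the following.

i) $\mathbf{(H_2)}$ holds. For solutions of the backward equation with any terminal value and $|Y|\le3r$, the quantities $\|Z\|_{\rm BMO}$ and $E(\int_0^T|Z_t|^2dt)^2$ are bounded uniformly in $U$.

ii) For every $U$ there is a solution with $Y_T=\varphi(X_T)$ and $|Y|\le r$.

iii) There is a function $\omega$, independent of $U$, with $\omega(0)=\omega(0+)=0$, such that the difference $(\delta Y,\delta Z)$ of two solutions as in i) with the same control satisfies
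\[
E\Big[\sup_t|\delta Y_t|^2+\int_0^T|\delta Z_t|^2dt\Big]\le\omega\big(E|\delta Y_T|^2\big).
\]
\end{lemma}

\begin{proof}
Let $h^0=\sup|h(t,x,y,0,u)|$, so that $|h|\le h^0+L|z|+L'|z|^2$. The moment bound in i) follows from the BMO bound by the energy inequality \cite{Ka}.

\emph{The case $k=1$.} For large $\lambda$, a multiple of $\exp(\lambda y)$ satisfies the inequality in $\mathbf{(H_2)}$ on $[-3r,3r]$. It\^o's formula then gives i). A bounded solution exists by \cite{Ko}, and its $Z$ is in BMO by the same argument. Linearizing $h$ in $z$ and applying Girsanov's theorem gives $|Y|\le\kappa$, which proves ii).

The difference of two solutions solves a linear equation. Its coefficient in $y$ is bounded by $L$, and its coefficient in $z$ is bounded in BMO. By Girsanov's theorem and the reverse H\"older inequality \cite[Theorem 3.1]{Ka}, there are $p\ge2$ and $C$, independent of $U$, such that $|\delta Y_t|^p\le CE_t|\delta Y_T|^p$. Doob's inequality and the bound $|\delta Y|\le6r$ give the estimate for $\delta Y$. The estimate for $\delta Z$ follows from i) and
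\[
E\int_0^T|\delta Z_t|^2dt\le E|\delta Y_T|^2+CE\Big[\sup_t|\delta Y_t|\int_0^T(1+|Z_t|^2+|\tilde Z_t|^2)dt\Big],
\]
where $Z$ and $\tilde Z$ are the two integrands.

\emph{The case $L'\kappa\le\eps_0$.} If $24L'r\le1$, then for $|y|\le3r$,
\[
|z|^2-2y\cdot h\ge\tfrac12|z|^2-6rh^0-36r^2L^2 .
\]
This gives i), with $\Psi=2|y|^2$ and $\|Z\|_{\rm BMO}\le C(L,T)r$.

For ii), use the norm $\|(y,z)\|=\|e^{\lambda t}y\|_\infty+\|e^{\lambda t}z\|_{\rm BMO}$. Suppose that $-dY=F\,dt-Z\,dW$, with $Y$ bounded and $|F|\le p_1+p_2$. It\^o's formula for $e^{2\lambda t}|Y_t|^2$ gives, with a universal $C_*\ge1$,
\[
\|(Y,Z)\|\le C_*\Big(e^{\lambda T}\|Y_T\|_\infty+\lambda^{-1/2}\|e^{\lambda t}p_1\|_{\rm BMO}
+\sup_\tau\Big\|E_\tau\int_\tau^Te^{\lambda t}p_2\,dt\Big\|_\infty\Big).
\]
Choose $\lambda$ with $C_*L(1+\sqrt T)\lambda^{-1/2}\le\frac14$, and put $C_0=4C_*e^{\lambda T}$. Consider the map which sends $(y,z)$ to the solution with $F_t=h(t,X_t,y_t,z_t,U_t)$ and $Y_T=\varphi(X_T)$. Put the terms with the factor $L$ in $p_1$ and the others in $p_2$. If $C_*L'r\le\frac14$, the estimate shows that this map preserves the ball of radius $r$ and is $\frac34$-Lipschitz on it. Its fixed point proves ii).

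For iii), let $\alpha=L'(|Z|+|\tilde Z|)$. The two generators differ by at most $L(|\delta Y|+|\delta Z|)+\alpha|\delta Z|$. It\^o's formula and the Burkholder--Davis--Gundy inequality give
\[
E\Big[\sup_t|\delta Y_t|^2+\int_0^T|\delta Z_t|^2dt\Big]\le C(L,T)\Big(E|\delta Y_T|^2+E\int_0^T\alpha_t^2|\delta Y_t|^2dt\Big).
\]
Integrating by parts against the running maximum of $|\delta Y|^2$, we bound the last expectation by $\|\alpha\|^2_{\rm BMO}E\sup_t|\delta Y_t|^2$. Since $\|\alpha\|_{\rm BMO}\le C(L,T)L'r$, this term is absorbed by the left side when $L'r$ is small. As $L'r\le C_0\eps_0$, all the smallness conditions hold for a suitable $\eps_0$.
\end{proof}

\end{document}
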